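\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\smallskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{A Kardar--Parisi--Zhang Class of Avalanches in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avalanches in critical random deep neural networks (DNNs) have so far been assigned to the random walk or the directed percolation class. Here I prove that connectivity produces other classes. I study bias-free Gaussian networks whose neurons lie on a line and are connected causally, with exponentially decaying variance. For norm-preserving activations I find the critical point exactly at every finite width. At that point, excursions of the logarithmic layer gain, pooled over thresholds, have exponents $(\tau_s,\tau_d,\gamma)=(3/2,5/3,4/3)$, set by Kardar--Parisi--Zhang (KPZ) fluctuations. The same exponents hold for $\tanh$ in the limit of small inputs. They also hold for ReLU and every other scale-invariant activation at large width $N$, for durations between $N^2$ and $N^{5/2}$ up to logarithms. This class lies on the line $\tau_d+\gamma=3$, $\tau_s\gamma=2$. In the infinite-width limit, skip connections realize every point of that line with $1<\gamma<3/2$.
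\end{abstract}

\maketitle

Near a critical point, neural activity comes in bursts described by three exponents. Sizes follow $P(S)\sim S^{-\tau_s}$, durations follow $P(D)\sim D^{-\tau_d}$, and the mean size at a given duration grows as $D^{\gamma}$. First measured in cortical tissue~\cite{beggs}, such avalanches were recently found in the layer-to-layer gain of random DNNs at the edge of chaos~\cite{schoenholz,brains}. Ghavasieh~\cite{source} traced them to finite-width noise. Using a Langevin approximation and simulations, that work argued that the activation function selects between a random walk (RW) class, $(\tau_s,\tau_d,\gamma)=(4/3,3/2,3/2)$, and a directed percolation (DP) class, $(3/2,2,2)$. DP scaling has also been reported numerically in residual and convolutional networks~\cite{brains,tamai}.

Two broader questions raised in Ref.~\cite{source} remain: which classes can a deep network have, and can an architecture be designed to have prescribed exponents? That work, like other finite-width treatments~\cite{hanin,caesar}, concerns fully connected layers, whose gain is a one-dimensional Markov chain. This reduction is lost once neurons have positions or layers have skip connections.

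Here I prove that these features create new classes. I map a locally connected network of any width onto a directed polymer, which is exactly solvable for norm-preserving activations. Its KPZ fluctuations~\cite{kpz} give the exponents $(3/2,5/3,4/3)$ for threshold excursions of the logarithmic gain (Theorem~1). I then show that all scale-invariant activations share these exponents over a range of durations that widens with the width (Theorem~2). Finally, I construct infinitely wide networks whose exponents vary continuously with the profile of their skip connections (Theorem~3).

Several ingredients have a history. Hanin and Nica~\cite{hanin} related fully connected networks to polymers on the complete graph. The solvable polymer that appears below was introduced in Refs.~\cite{css,oo}. The link between the roughness exponent $H$ of a signal and its burst exponents is known heuristically for fractional Brownian motion~\cite{ding,watkins}. Its duration part is the persistence exponent $1-H$, predicted for the local height of a stationary interface~\cite{krug,kallabis} and proved for classes of processes with stationary increments~\cite{molchan,aurzada}. The new steps are the exact mapping of the network and a derivation of all three exponents for its total gain, with no Gaussian, Markov or stationarity assumption on that signal.

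Consider a network with $N$ neurons at each position $x\in\mathbb Z$ of each layer. A deterministic input $y^0\neq0$, supported on finitely many positions, propagates as
\begin{equation}
z^\ell(x)=\sum_{x'\le x}W^\ell(x,x')\,y^\ell(x'),\quad y^{\ell+1}=\phi(z^\ell).
\end{equation}
All weights are independent, so none are shared between positions. The entries of $W^\ell(x,x')$ are $\mathcal N(0,\sigma_w^2p(x-x')/N)$, where
\[
p(j)=(1-\lambda)\lambda^j,\qquad j\ge0,\quad 0<\lambda<1 .
\]
The activation acts on each neuron. It may be vector valued, in which case $\phi^2$ is its squared norm. I call it \emph{scale invariant} if $\phi(tz)=t\phi(z)$ for $t>0$, and normalize it by $\E\phi^2(g)=1$ for a standard Gaussian $g$. I call it \emph{norm preserving} if moreover $\phi^2(z)=z^2$. Examples of the latter are $z$, $|z|$ and the concatenated ReLU $(z_+,z_-)$~\cite{crelu}, where $z_\pm=\max(\pm z,0)$.

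Given the earlier layers, the pre-activations at $x$ have variance $q_\ell(x)=\frac{\sigma_w^2}{N}\sum_{x'}p(x-x')|y^\ell(x')|^2$. Thus $z_i^\ell(x)=\sqrt{q_\ell(x)}\,g_{\ell,x,i}$ with independent standard Gaussians $g_{\ell,x,i}$. For scale-invariant $\phi$ this gives the exact recursion
\begin{equation}\label{eq:rec}
q_{\ell+1}(x)=\sigma_w^2\sum_{x'\le x}p(x-x')\,\xi_{\ell,x'}\,q_\ell(x').
\end{equation}
The variables $\xi_{\ell,x}=N^{-1}\sum_i\phi^2(g_{\ell,x,i})$ are i.i.d., with mean $1$ and variance $1/k$, where $k=N/\mathrm{Var}\,\phi^2(g)$. Norm-preserving activations have $k=N/2$, and ReLU has $k=N/5$. The observable is the gain of the whole layer, on the logarithmic scale also used in Ref.~\cite{source}:
\[
Q_\ell=\sum_xq_\ell(x),\qquad X_\ell=\log Q_\ell .
\]

Let $\psi$ be the digamma function. Let $\theta>0$ be the unique solution of $\psi(\theta+k)-\psi(\theta)=-\log\lambda$, and define
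\begin{equation}\label{eq:crit}
\sigma_c^2=\frac{k}{e^{\psi(\theta+k)}-e^{\psi(\theta)}} .
\end{equation}
As $k\to\infty$, the expansion $e^{\psi(x)}=x-\frac12+\frac1{24x}+O(x^{-2})$ gives $\theta/k\to\lambda/(1-\lambda)$ and
\begin{equation}\label{eq:shift}
\sigma_c^2=1+\frac{(1-\lambda)^2}{24\lambda k^2}+o(k^{-2}).
\end{equation}

I extract avalanches by thresholding the signal~\cite{villegas}. For a threshold $u$, an avalanche starts at layer $m\ge1$ if $X_{m-1}\le u<X_m$. Its duration and size are
\[
D=\inf\{j\ge1:X_{m+j}\le u\},\quad S=\sum_{j=0}^{D-1}(X_{m+j}-u).
\]
A scale-invariant network has no preferred threshold, so I pool all thresholds with equal weight. I count the avalanches that start in the first $L$ layers, following each to its end:
\begin{equation}
\nu_L[\mathsf f]=\frac1L\,\E\sum_{m=1}^L\int_{X_{m-1}\le u<X_m}\mathsf f(D,S)\,du .
\end{equation}
For an event $A$, write $\nu_L(A)=\nu_L[1_A]$ and $\langle S\rangle_A=\nu_L[S1_A]/\nu_L(A)$. The symbol $\asymp$ means that a ratio lies between two positive constants. The constants $c,C$ may change from line to line and never depend on $n$ or $L$.

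All three theorems assert the following laws, for some constant $K$ and a height scale $h(n)\propto n^H$:
\begin{equation}\label{eq:laws}
\begin{gathered}
\nu_L(D>n)\asymp\nu_L\big(S>nh(n)\big)\asymp h(n)/n,\\
\langle S\rangle_{n<D\le Kn}\asymp nh(n).
\end{gathered}
\end{equation}
These are the cumulative forms of power laws with
\begin{equation}\label{eq:line}
(\tau_s,\tau_d,\gamma)=\Big(\frac{2}{1+H},\;2-H,\;1+H\Big).
\end{equation}

\head{Theorem 1.} \emph{Let $\phi$ be norm preserving and fix any $N\ge1$ and $\lambda\in(0,1)$. Then $X_\ell/\ell\to\log(\sigma_w^2/\sigma_c^2)$ in mean. At $\sigma_w=\sigma_c$, Eq.~\eqref{eq:laws} holds with $h(n)=n^{1/3}$ for all $C\le n\le L/C$, so that}
\[
(\tau_s,\tau_d,\gamma)=(3/2,\;5/3,\;4/3).
\]
\emph{The constants depend only on $N$, $\lambda$ and the support of the input. The same bounds hold for $\phi=\tanh$, at the same $\sigma_w$, with input $\varepsilon y^0$ and $0<\varepsilon\le\varepsilon_0(L)$.}

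\head{Theorem 2.} \emph{Let $\phi$ be any scale-invariant activation and let $\sigma_w=\sigma_c$. If $N\ge C$ and $L\le N^{5/2}/\log N$, then Eq.~\eqref{eq:laws} holds with $h(n)=(n/N^2)^{1/3}$ for all}
\[
N^2\log^4N\le n\le L/C .
\]
\emph{The constants depend only on $\phi$, $\lambda$ and the support of the input, and not on $N$.}
\medskip

The proofs have three parts: a criterion for Eq.~\eqref{eq:laws}, estimates for the solvable polymer, and a comparison between activations.

Firstly, I show that the exponents follow from roughness alone. Apart from one bound on the mean, only the \emph{drops} of the signal need to be bounded from above. Let
\[
\Delta_m(n)=\max_{0\le j\le n}(X_m-X_{m+j}).
\]
I write $\|Z\|_r=(\E|Z|^r)^{1/r}$ for any real $r\ne0$.

\head{Proposition.} \emph{Let $X_\ell$ be any integrable random sequence and $h(n)=An^H$, with $A>0$ and $0<H<1$. Suppose that for all $m\ge0$ and $n_0\le n\le L$,}
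\begin{align}
&\|\Delta_m(n)\|_2\le C_0h(n),\tag{R1}\\
&\E(X_L-X_0)\le C_0h(L),\tag{R2}\\
&\frac1L\sum_{0\le m<L/2}\E(X_{m+n}-X_m)_+\ge \frac{h(n)}{C_0}.\tag{R3}
\end{align}
\emph{Then Eq.~\eqref{eq:laws} holds for $n_0\le n\le L/K$. All constants, including $K$, depend only on $C_0$ and $H$.}

\pf{Proof.} I begin by telescoping running minima, in the spirit of Refs.~\cite{molchan,aurzada}. The thresholds for which an avalanche with $D>j$ starts at $m$ form an interval of length
\begin{multline*}
\big(X_m-\Delta_m(j)-X_{m-1}\big)_+\\
=X_m-X_{m-1}+\Delta_{m-1}(j+1)-\Delta_m(j).
\end{multline*}
The sum of these lengths over $1\le m\le L$ and $0\le j<n$ is at most $n(X_L-X_0)+n\Delta_0(n)+\sum_{m=1}^{L-1}\Delta_m(n)$. Since $\nu_L(D>j)$ decreases in $j$ and $h(L)/L\le h(n)/n$,
\begin{equation}\label{eq:a}
\nu_L(D>n)\le3C_0h(n)/n .
\end{equation}

If layer $t$ lies in an avalanche with $D\le n$, then $0<X_t-u\le\Delta_t(n)$. Integrating $X_t-u$ over these thresholds gives
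\begin{equation}\label{eq:b}
\nu_L[S1_{D\le n}]\le\frac1{2L}\sum_{t=1}^{L+n}\E\Delta_t(n)^2\le C_0^2h(n)^2 .
\end{equation}
Equations~\eqref{eq:a} and \eqref{eq:b} and Markov's inequality give $\nu_L(S>nh(n))\le Ch(n)/n$.

For the lower bounds, fix an integer $M$ with $M^H\ge C_0(C_0+2)$, and let $Mn\le L/2$. Take $m<L/2$ and $t=m+Mn$. Every threshold with
\[
X_m\le u<X_t-\Delta_t(n)-h(n)
\]
has an avalanche that starts in $(m,t]$ and exceeds $u$ by more than $h(n)$ on layers $t,\dots,t+n$. It therefore has $D>n$ and $S>nh(n)$. Each avalanche arises in this way from at most $Mn$ values of $m$. By (R1) and (R3),
\begin{multline*}
Mn\,\nu_L\big(D>n,\;S>nh(n)\big)\\
\ge h(Mn)/C_0-(C_0+1)h(n)\ge h(n).
\end{multline*}
Choose an integer $K\ge2M$ with $3C_0K^{H-1}\le1/(2M)$. Subtracting Eq.~\eqref{eq:a} at $Kn$ leaves
\begin{equation}\label{eq:c}
\nu_L\big(n<D\le Kn,\;S>nh(n)\big)\ge\frac{h(n)}{2Mn}.
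\end{equation}
This proves both lower tail bounds. Equations~\eqref{eq:a}--\eqref{eq:c} also show that the event $n<D\le Kn$ has measure $\asymp h(n)/n$ and carries total size $\asymp h(n)^2$. The ratio is the mean size.\done

Condition (R1) will be checked by doubling. Let $d(n)=\sup_m\|\Delta_m(n)\|_r$ with $r\ge2$ and $r>1/H$. Since
\[
\Delta_m(2n)\le\max\{\Delta_m(n),\Delta_{m+n}(n)\}+(X_{m+n}-X_m)_-,
\]
one has
\begin{equation}\label{eq:double}
d(2n)\le2^{1/r}d(n)+\sup_m\|(X_{m+n}-X_m)_-\|_r .
\end{equation}
Suppose that $d(n_1)\le Ch(n_1)$ and that the last term is at most $Ch(n)$ for $n_1\le n\le L$. As $2^{1/r}<2^H$, iteration gives (R1) on that range.

Secondly, I turn to the polymer. From here to the end of the proof of Theorems~1 and~2, $\sigma_w=\sigma_c$ and $h(n)=(n/k^2)^{1/3}$. Let $\pi$ be a random walk from $0$ with step law $p$, and let $\mathbf E$ average over $\pi$ only. Define
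\[
F_n^{m,x}=\sigma_c^{2n}\,\mathbf E\prod_{i=1}^n\xi_{m+i-1,\,x+\pi_i},\qquad F_n=F_n^{0,0}.
\]
Let $\mu_m(x)=|y^m(x)|^2/|y^m|^2$ be the activity profile of layer $m$. Iterating Eq.~\eqref{eq:rec} gives
\begin{equation}\label{eq:inc}
X_{m+n}-X_m=\log\sum_x\mu_m(x)F_n^{m,x}.
\end{equation}
Each $F_n^{m,x}$ has the law of $F_n$, and the family is independent of $\mu_m$. For a norm-preserving activation, $Y=k\xi$ has the Gamma$(k)$ law with unit scale.

\head{Lemma 1.} \emph{Let $k\ge1/2$ be real and let $k\xi$ be Gamma$(k)$. With constants depending only on $\lambda$,}
\begin{align}
\|(\log F_n)_-\|_4+\E(\log F_n)_+&\le Ch(n), & n&\ge k^2,\label{eq:E1}\\
\PP\big(\log F_n\ge2h(n)\big)&\ge c, & n&\ge Ck^2.\label{eq:E2}
\end{align}

The proof adapts the comparison with stationary polymers~\cite{sepp,css} and the moment identity of Rains and of Emrah, Janjigian and Sepp\"al\"ainen~\cite{rains,ejs}, which Landon and Sosoe applied to polymers~\cite{ls}. I give it in full because I need a free endpoint and uniformity in $k$.

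\pf{Proof. (i) An exact moment.} Put $f=\psi(\theta+k)$, so that $\sigma_c^2(1-\lambda)=ke^{-f}$. Because $p$ is geometric, every solution $Z$ of Eq.~\eqref{eq:rec} satisfies
\begin{equation}\label{eq:sw}
Z_{\ell+1}(x)=\lambda Z_{\ell+1}(x-1)+e^{-f}Y_{\ell,x}Z_\ell(x).
\end{equation}
This is the strict-weak polymer recursion~\cite{css,oo}. Write $Z_n(m)=\sum_jZ_0(j)\mathcal K_n(j,m)$. Reversing paths shows that $\sum_j\mathcal K_n(j,m)$ has the law of $F_n$, and in this proof I identify the two.

For $a,b>0$, take independent variables $\beta_j$ with law Beta$(a,k)$ for $j\ge1$ and Beta$(b,k)$ for $j\le0$. Set $B_0=0$, $B_j-B_{j-1}=\log(\lambda/\beta_j)$ and $Z_0(j)=e^{B_j}$. Denote the resulting $Z_n(m)$ by $Z^{a,b}(m)$. With $\rho(u)=\psi(u+k)-\psi(u)+\log\lambda$, the Beta integral gives
\begin{equation}\label{eq:mgf}
\E e^{sB_j}=\exp\Big(j\int_{a-s}^a\rho(u)\,du\Big),\quad j\ge0,\ s<a.
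\end{equation}
Since $\rho(\theta)=0$, the parameter $\theta$ gives centered increments.

By Eq.~\eqref{eq:sw}, the ratios $V_x=e^fZ_1(x)/Z_0(x)$ and $\beta'_x=\lambda Z_1(x-1)/Z_1(x)$ obey
\[
V_x=\beta_xV_{x-1}+Y_{0,x},\qquad\beta_x'=\beta_xV_{x-1}/V_x .
\]
Let $x\le0$ and suppose that $V_{x-1}$ is Gamma$(b+k)$. Then $\beta_xV_{x-1}$ is Gamma$(b)$, so $V_x$ and $\beta_x'$ are independent with laws Gamma$(b+k)$ and Beta$(b,k)$. Start this induction far to the left from an independent Gamma$(b+k)$ variable. The starting value is forgotten in the limit, because products of the $\beta_x$ tend to zero. Hence $V_0$ and all $\beta'_x$ with $x\le0$ are independent, with those laws.

Repeating this in each layer gives two facts. The ratios $e^fZ_{\ell+1}(0)/Z_\ell(0)$ are i.i.d.\ Gamma$(b+k)$ and independent of all $\beta_x$ and $Y_{\ell,x}$ with $x\ge1$. If $a=b$, the ratios $\lambda Z_n(x-1)/Z_n(x)$, $x\in\mathbb Z$, are i.i.d.\ Beta$(a,k)$.

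For $m\ge0$, Eq.~\eqref{eq:sw} determines $Z_n(m)$ from the variables in the first fact. Weighting by $Z_n(0)^{a-b}$ changes their Gamma$(b+k)$ laws to Gamma$(a+k)$, with normalizing factor $[e^{(b-a)f}\Gamma(a+k)/\Gamma(b+k)]^n$. Under the new law, the second fact says that $Z_n(m)/Z_n(0)$ is distributed as $e^{B_m}$. By Eq.~\eqref{eq:mgf},
\begin{equation}\label{eq:ejs}
\begin{gathered}
\E\big[Z^{a,b}(m)^{a-b}\big]=\exp\int_b^aG_m(u)\,du,\\
G_m(u)=n[\psi(u+k)-f]+m\rho(u).
\end{gathered}
\end{equation}

\pf{(ii) Confining the starting point.} Put $T=n/k^2\ge1$, $\alpha=-\rho'(\theta)$ and $v=\psi'(\theta+k)/\alpha$. Then $G_m(\theta)=0$ and $G_m'(\theta)=\alpha(vn-m)$. Moreover,
\[
G_{vn}''(\theta)=\frac n\alpha\big[\psi''(\theta+k)\psi'(\theta)-\psi''(\theta)\psi'(\theta+k)\big]
\]
is positive, because $\psi'$ is strictly log-convex. Combine continuity in $k$ with the large-$x$ asymptotics $\psi^{(j)}(x)\sim(-1)^{j-1}(j-1)!\,x^{-j}$. Uniformly in $k\ge1/2$, this gives $\theta\asymp k$, $\alpha\asymp1/k$, $v\asymp1$ and
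\begin{equation}\label{eq:curv}
|\rho''(u)|\le C/k^2,\qquad G_m''(u)\asymp T
\end{equation}
whenever $|u-\theta|\le ck$ and $|m-vn|\le cn$.

Fix a large constant $M$ and then a much larger constant $C_1$. For $C_1T^{-1/3}\le\delta\le k/C_1$, set
\begin{gather*}
w=\lceil Mn\delta/k\rceil,\qquad m_\pm=\lfloor vn\rfloor\pm w,\\
\eta=\alpha w\delta\asymp MT\delta^2,\qquad R=\eta\delta\asymp MT\delta^3 .
\end{gather*}
The choice of $C_1$ ensures that $n\delta/k\ge1$, $\eta\ge6$, $m_-\ge0$, and that Eq.~\eqref{eq:curv} applies at $m_\pm$ for $|u-\theta|\le4\delta$. For $|t|\le4$, Taylor's formula gives $G_{m_\pm}(\theta+t\delta)=\mp t\eta+O(T\delta^2)$. The choice of $M$ makes this error at most $\eta/100$. Write $Z_\pm^{[i,i']}=Z^{\theta+i\delta,\,\theta+i'\delta}(m_\pm)$. For distinct $i,i'\in[-4,4]$, Eq.~\eqref{eq:ejs} becomes
\begin{equation}\label{eq:norm}
\Big|\log\big\|Z_\pm^{[i,i']}\big\|_{(i-i')\delta}\pm\frac{i+i'}2\,\eta\Big|\le\frac\eta{100}.
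\end{equation}

Let $Z=Z_+^{[i,i']}$ with $(i,i')=(0,1)$ or $(1,-1)$. Split the sum over starting points into $j\le0$, $0<j\le2w$ and $j>2w$. With $B^*=\max_{0\le j\le2w}B_j$,
\begin{equation}\label{eq:split}
Z\le Z_{\rm l}+e^{B^*}F_n+e^{B_{2w}}Z_{\rm r}.
\end{equation}
Here $Z_{\rm l}$ is the first part and $e^{B_{2w}}Z_{\rm r}$ is the last. The part $Z_{\rm l}$ does not involve $a$, so it is at most $Z_+^{[4,i']}$. The factor $Z_{\rm r}$ is independent of $B_{2w}$. After a translation by $2w$, it is distributed as the part $j\ge1$ of $Z_-^{[i,-4]}$. Equation~\eqref{eq:norm} and monotonicity of $\|\cdot\|_r$ in $r$ give
\begin{equation}\label{eq:sides}
\|Z_{\rm l}\|_{3\delta},\ \|Z_{\rm r}\|_{3\delta}\le e^{-1.49\eta}.
\end{equation}

\pf{(iii) Lower tail.} Take $(i,i')=(0,1)$. Equation~\eqref{eq:norm} gives $\E Z^{-\delta}\le e^{0.51R}$, so $\PP(Z\le e^{-\eta})\le e^{-0.49R}$. By Eq.~\eqref{eq:sides}, each of $Z_{\rm l}$ and $Z_{\rm r}$ exceeds $e^{-1.4\eta}$ with probability at most $e^{-0.27R}$. The walk $B_j$, $j\ge0$, is centered, and Eq.~\eqref{eq:mgf} gives $\log\E e^{sB_{2w}}\le2\alpha ws^2$ for $0\le s\le\delta$. Doob's inequality at $s=\delta/32$ then gives $\PP(B^*\ge\eta/8)\le e^{-R/512}$.

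Outside these four events, Eq.~\eqref{eq:split} forces $F_n\ge e^{-2\eta}$. Writing $\delta=sT^{-1/3}$, I obtain
\[
\PP\big(\log F_n<-Cs^2h(n)\big)\le4e^{-cs^3}
\]
for $C_1\le s\le(nk)^{1/3}/C_1$. Keeping a single path in $F_n$ gives the crude bound $\|(\log F_n)_-\|_8\le Cn$. By Cauchy--Schwarz, deviations beyond the stated range of $s$ contribute at most $Cn^4e^{-cnk}\le C$ to the fourth moment. If the range is empty, $n$ is bounded and the crude bound suffices. Thus $\|(\log F_n)_-\|_4\le Ch(n)$.

\pf{(iv) Mean.} For $a=b=\theta$, every $B_j$ is centered and independent of $\mathcal K_n$. Jensen's inequality gives
\[
\log Z^{\theta,\theta}(0)\ge\log F_n+\sum_j\frac{\mathcal K_n(j,0)}{F_n}B_j .
\]
The last sum has conditional mean zero given $\mathcal K_n$. By (i), the left side has mean $n[\psi(\theta+k)-f]=0$. Hence $\E\log F_n\le0$, and $\E(\log F_n)_+\le\E(\log F_n)_-$. This completes Eq.~\eqref{eq:E1}.

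\pf{(v) Upward fluctuation.} Take $(i,i')=(1,-1)$ and $\delta=sT^{-1/3}$, so that $R\asymp s^3$. Here $s\ge C_1$ is a constant chosen below, and $T$ is so large that $\delta\le\min(1/4,\,1/R,\,k/C_1)$. The linear part of $G_{m_+}$ integrates to zero in Eq.~\eqref{eq:ejs}. Equation~\eqref{eq:curv} therefore gives $\E Z^{2\delta}\ge e^{cs^3}$.

The same cancellation in Eq.~\eqref{eq:mgf} gives $|\log\E e^{2\delta B_j}|\le CR\delta\le C$ for $0\le j\le2w$. Also $\E e^{4\delta B_{2w}}\le e^{CR}$. Doob's inequality for the martingale $e^{2\delta B_j}/\E e^{2\delta B_j}$ and for its square yields
\[
\PP(e^{2\delta B^*}\ge t)\le C\min(t^{-1},e^{CR}t^{-2}).
\]
Integrating gives $\E e^{2\delta B^*}\le Cs^3$. Raise Eq.~\eqref{eq:split} to the power $2\delta\le1$ and use Eq.~\eqref{eq:sides}:
\[
\E\big[Z^{2\delta};\ \log F_n<2h(n)\big]\le C+Cs^3e^{4s}.
\]
Fix $s$ so that the right side is at most $\frac12e^{cs^3}$. The complementary event then contributes at least $1/2$ to $\E Z^{2\delta}$.

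Splitting the starting points at $j=0$ gives $Z\le Z_+^{[3,-1]}+Z_+^{[1,-3]}$ under the natural coupling. Hence $\E Z^{4\delta}\le2e^{5R}$ by Eq.~\eqref{eq:norm}. Cauchy--Schwarz now gives $\PP(\log F_n\ge2h(n))\ge e^{-5R}/8$, which is Eq.~\eqref{eq:E2}.\done

Thirdly, I remove the restriction on the activation by exchanging the variables $\xi$ for Gamma variables. Krishnan and Quastel~\cite{kq} and Ransford~\cite{ransford} used such Lindeberg arguments for point-to-point polymers in weak disorder. The range below matches the one in the latter work. Here the comparison must also carry a fourth moment and allow $\xi=0$, as happens for ReLU.

\head{Lemma 2.} \emph{For any scale-invariant $\phi$, $N\ge C$ and $n\le N^{5/2}/\log N$, Eqs.~\eqref{eq:E1} and \eqref{eq:E2} hold with $h(n)$ in place of $2h(n)$. The constants depend only on $\phi$ and $\lambda$.}

\pf{Proof.} Let each site independently carry the network's law of $\xi$ with probability $t$, and the law of $Y/k$ otherwise. Both laws have mean $1$ and variance $1/k$. Both satisfy
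\[
|\E(\xi-1)^3|+\E(\xi-1)^4\le Ck^{-2}
\]
and $\PP(|\xi-1|>1/2)\le Ce^{-ck}$. For now set $\xi=1$ at positions $x>J$, so that finitely many sites are random. No constant will depend on $J$.

Write $h=h(n)\ge1$ and $U=(\log F_n)_-/h$. Let $\Phi$ have a locally Lipschitz third derivative, with $|\Phi^{(j)}(y)|\le C[1+(y_-/h)^3]$ for $1\le j\le4$. For a site $e$, let $F^e(z)$ be $F_n$ with $\xi_e$ replaced by $z$. Then
\[
F^e(z)=F^e(1)\,[1+P_e(z-1)],\qquad 0\le P_e\le1,
\]
where $F^e(1)$ and $P_e$ do not involve $\xi_e$. Put $\varphi_e(z)=\Phi(\log F^e(z))$ and $U_e=(\log F^e(1))_-/h$. With $\xi$ and $\xi'$ fresh samples of the two laws,
\[
\frac{d}{dt}\E_t\Phi(\log F_n)=\sum_e\E_t[\varphi_e(\xi)-\varphi_e(\xi')].
\]

Expand $\varphi_e$ to third order at $z=1$. The terms of order at most two cancel. Unless both $P_e>1/2$ and $z<1/2$, the factor $1+P_e(z-1)$ is at least $1/2$, and so $|\varphi_e^{(j)}(z)|\le CP_e^j(1+U_e^3)$. Apart from the remainder in that exceptional case, site $e$ contributes at most $Ck^{-2}\E_t[P_e^2(1+U_e^3)]$.

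Let $\hat P_e$ be the probability that the path visits $e$ when paths are weighted by $\prod\xi$. The event $|\xi_e-1|\le1/2$ is independent of $\varphi_e$, $P_e$ and $U_e$, and has probability at least $1/2$. Its indicator can thus be inserted in each error bound at the cost of a factor $2$. On this event $P_e\le3\hat P_e$ and $|\log F^e(1)-\log F_n|\le1$.

To bound the exceptional remainders, choose in each layer the first two positions with $\xi\ge1/2$ beyond the pair chosen in the previous layer. The last position has $L^4$ norm at most $Cn$. Some path through these pairs avoids any given site. Therefore $F^e(0)\ge e^{-\Xi}$ for all $e$, where $\Xi\ge0$ and $\|\Xi\|_4\le Cn$. Each exceptional remainder is at most $C[1+\Xi+(\log F_n)_+]^4$, whose mean is at most $Cn^4$. It requires a fresh sample below $1/2$ and $\hat P_e>1/6$, and at most $6n$ sites satisfy the latter. Consequently, with $\Omega=\sum_e\hat P_e^2$,
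\begin{equation}\label{eq:lind}
\Big|\frac{d}{dt}\E_t\Phi\Big|\le\frac{C}{k^{2}}\,\E_t[(1+U^3)\Omega]+Cn^5e^{-ck}.
\end{equation}

It remains to bound the overlap $\Omega$. Let $I$ count the meetings of two independent copies of $\pi$ during steps $1,\dots,n$. From any starting points, they meet at step $i$ with probability at most $C/\sqrt i$. Take $s=c/\sqrt k$. On a block of $\lceil k\rceil$ steps, expand $\prod_i[1+(e^{2s}-1)1_{\text{meet at }i}]$. The Markov property bounds its mean by $\sum_{j\ge0}(Cs\sqrt k)^j\le2$. Hence $\mathbf Ee^{2sI}\le e^{Cn/k}$.

Put $\bar F=\mathbf E\prod\xi$ and $\bar F_2=\mathbf E\prod\xi^2$. The mean of $I$ for two weighted paths is at least $\Omega$. Jensen's inequality and Cauchy--Schwarz give
\[
e^{s\Omega}\le\bar F^{-2}\,\bar F_2\,(\mathbf Ee^{2sI})^{1/2}.
\]
Since $\E_t\bar F_2\le e^{n/k}$, one has $\|(\log\bar F_2)_+\|_4\le Cn/k$. Equation~\eqref{eq:shift} gives $(\log\bar F)_-\le C(n/k)(1+U)$. Thus $\|\Omega\|_4\le Cnk^{-1/2}(1+\|U\|_4)$. By H\"older's inequality, Eq.~\eqref{eq:lind} becomes
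\begin{equation}\label{eq:gron}
\Big|\frac{d}{dt}\E_t\Phi(\log F_n)\Big|\le\frac{Cn}{k^{5/2}}\,(1+\E_tU^4).
\end{equation}

The truncated $F_n$ is a conditional expectation of the full one, and $U^4$ is convex in $F_n$. So $\E_0U^4\le C$ by Lemma~1. Taking $\Phi(y)=(y_-/h)^4$ in Eq.~\eqref{eq:gron}, Gronwall's inequality gives $\E_tU^4\le C$ for all $t\in[0,1]$. The mean of any admissible $\Phi$ therefore changes by $O(1/\log N)$ between $t=0$ and $t=1$.

Apply this to $\Phi(y)=\log(1+e^y)$ and to a smooth step rising from $0$ at $y=h$ to $1$ at $y=2h$. As $J\to\infty$, the truncated $F_n$ converges almost surely and in mean. These two comparisons pass to the limit, and Fatou's lemma preserves the bound on $\E_1U^4$. Lemma~1 now gives all the claims.\done

\pf{Proof of Theorems 1 and 2.} I check the hypotheses of the Proposition, using Lemma~1 for Theorem~1 and Lemma~2 for Theorem~2.

Jensen's inequality in Eq.~\eqref{eq:inc} bounds the drops whatever the profile $\mu_m$ is:
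\[
\|(X_{m+n}-X_m)_-\|_4\le\|(\log F_n)_-\|_4\le Ch(n)
\]
for $n_1=\lceil k^2\rceil\le n\le L$. The sequence $j\mapsto\sigma_c^{-2j}Q_{m+j}/Q_m$ is a positive martingale, so the negative part of its logarithm is a submartingale. Equation~\eqref{eq:shift} gives $n_1|\log\sigma_c^2|\le C$. Doob's inequality then gives $\|\Delta_m(n_1)\|_4\le C$, and Eq.~\eqref{eq:double} with $r=4$ proves (R1).

By Eq.~\eqref{eq:inc}, $(X_L-X_0)_+\le\sum_x(\log F_L^{0,x})_+$, summed over the support of the input. This proves (R2). In the setting of Theorem~1 it also follows that $\E|X_\ell-X_0|\le C\ell^{1/3}$. Changing $\sigma_w$ adds $(\ell+1)\log(\sigma_w^2/\sigma_c^2)$ to $X_\ell$, which gives the first claim of that theorem.

For (R3), let $x^*$ maximize $\mu_m$ and put $\mu_m^*=\mu_m(x^*)$. Keeping one term in Eq.~\eqref{eq:inc},
\[
X_{m+n}-X_m\ge\log\mu_m^*+\log F_n^{m,x^*}.
\]
For $n\ge Ck^2$, the last term is at least $h(n)$ with conditional probability at least $c$, given $\mu_m$. It therefore suffices to show that
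\begin{equation}\label{eq:loc}
\frac1L\sum_{0\le m<L/2}\PP\big(\mu_m^*\ge e^{-h(n)/2}\big)\ge c .
\end{equation}

For Theorem~1, I use the localization argument of Refs.~\cite{carmona,csy}. Equation~\eqref{eq:E2} gives $\sigma_c^{2n}=\E F_n\to\infty$, so $\sigma_c>1$. Write
\[
X_{m+1}-X_m=\log\sigma_c^2+\log\Upsilon,\quad\Upsilon=\sum_x(p*\mu_m)(x)\,\xi_{m,x}.
\]
Given $\mu_m$, the variable $\Upsilon$ has mean $1$ and variance at most $\mu_m^*/k$. Jensen's inequality gives $\|(\log\Upsilon)_-\|_2\le\|\log\xi\|_2\le C$. On $\Upsilon\ge1/2$ use $(\log\Upsilon)_-\le2|\Upsilon-1|$. On the complement use Cauchy--Schwarz and Chebyshev. Together these give $\E[(\log\Upsilon)_-\mid\mu_m]\le C\sqrt{\mu_m^*}$. Summing over $m<L'=\lceil L/2\rceil$,
\[
L'\log\sigma_c^2-C\sum_{m<L'}\E\sqrt{\mu_m^*}\le\E(X_{L'}-X_0)\le CL^{1/3}.
\]
For large $L$, the average of $\E\sqrt{\mu_m^*}$ is thus bounded below. As $\mu_m^*\le1$, so is the average of $\PP(\mu_m^*\ge c)$. This proves Eq.~\eqref{eq:loc} for $C\le n\le L$.

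For Theorem~2 a cruder bound is enough. The mean of $|y^m(x)|^2/|y^0|^2$ is $\sigma_c^{2m}(p^{*m}*\mu_0)(x)$. By Chernoff's bound, for $m\le L$ its sum outside an interval of length $CL$ is at most $e^{-L}$. By (R1), $|y^m|^2/|y^0|^2\ge e^{-L/2}$ with probability tending to one as $N\to\infty$. So with probability at least $1/2$, half of $\mu_m$ lies in that interval, and then $\mu_m^*\ge N^{-3}$. For $n\ge N^2\log^4N$ and large $N$, one has $N^{-3}\ge e^{-h(n)/2}$. This proves Eq.~\eqref{eq:loc}, and Theorem~2 follows because $k\asymp N$.

For $\tanh$, use the same Gaussians $g_{\ell,x,i}$ as for $\phi(z)=z$. By induction, $\varepsilon^{-2}q_\ell(x)$ is bounded by its linear counterpart and converges to it as $\varepsilon\to0$. Hence each $X_\ell-X_0$ converges almost surely. The left sides of Eqs.~\eqref{eq:a}--\eqref{eq:c} involve only the first $2L$ layers, and their integrands converge for almost every value of $u-X_0$. The integrals over $u$ are bounded by a quadratic polynomial in the upward increments of $X$. They are uniformly integrable because $\E e^{X_m-X_{m-1}}\le\sigma_c^2$. For small $\varepsilon$, those three bounds therefore hold up to a factor $2$, and they imply Eq.~\eqref{eq:laws}.\done

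Finally, I show how to prescribe the exponents. Return to fully connected layers of width $N$ with a scale-invariant activation, and let each layer read all earlier ones:
\[
z^\ell=\sum_{j=1}^{\ell}W^{\ell,j}\phi(z^{\ell-j})+W^{\ell,\rm in}y^0 .
\]
The weights are independent centered Gaussians. Entries of $W^{\ell,j}$ have variance $a_j/N$, and entries of $W^{\ell,\rm in}$ have variance $|y^0|^{-2}\sum_{j>\ell}a_j$. For $0<H<1/2$, define $a_j$ by
\[
1-\sum_{j\ge1}a_js^j=(1-s)^{H+1/2}.
\]
These are the coefficients of fractional differencing~\cite{hosking}. They are positive, sum to one, and decay as $j^{-H-3/2}$. Let $q_\ell$ be the conditional variance of $z^\ell_i$ given the earlier layers.

\head{Theorem 3.} \emph{For every $0<H<1/2$ and every scale-invariant activation, $\sqrt k\,(q_\ell-1)$ and $\sqrt k\log q_\ell$ have the same limit $X_\ell$ as $N\to\infty$, in finite-dimensional distributions. This limit satisfies Eq.~\eqref{eq:laws} with $h(n)=n^H$ for $1\le n\le L/C$.}

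\pf{Proof.} As before, $q_\ell=\sum_{j\le\ell}a_j\xi_{\ell-j}q_{\ell-j}+\sum_{j>\ell}a_j$, with $q_0=1$. Equivalently,
\[
q_\ell-1=\sum_{j=1}^\ell a_j\big[(q_{\ell-j}-1)+q_{\ell-j}(\xi_{\ell-j}-1)\big].
\]
The variables $\sqrt k(\xi_\ell-1)$ converge jointly to independent standard Gaussians $\zeta_\ell$. By induction $q_\ell\to1$, and both rescaled sequences converge to the solution of $X_\ell=\sum_{j\le\ell}a_j(X_{\ell-j}+\zeta_{\ell-j})$. Generating functions give
\[
X_\ell=\sum_{j=1}^\ell\chi_j\zeta_{\ell-j},\qquad\chi_j=\frac{\Gamma(j+H+\frac12)}{\Gamma(H+\frac12)\,j!}.
\]
Here $\chi_j\asymp j^{H-1/2}$ and $0\le\chi_j-\chi_{j+n}\le Cj^{H-1/2}\min(1,n/j)$. The increment $X_{m+n}-X_m$ is thus a centered Gaussian with variance
\[
\sum_{j=1}^n\chi_j^2+\sum_{j=1}^m(\chi_{j+n}-\chi_j)^2\asymp n^{2H},
\]
uniformly in $m$. This gives (R2) and (R3). Equation~\eqref{eq:double} with any $r>1/H$ gives (R1).\done

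\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lcccc}
Connectivity & $H$ & $\tau_s$ & $\tau_d$ & $\gamma$\\
\hline
Fully connected (RW)~\cite{source} & $1/2$ & $4/3$ & $3/2$ & $3/2$\\
Causal, local (Thms.~1, 2) & $1/3$ & $3/2$ & $5/3$ & $4/3$\\
Skip, $N\to\infty$ (Thm.~3) & $(0,\frac12)$ & $\frac2{1+H}$ & $2-H$ & $1+H$\\
\end{tabular}
\end{ruledtabular}
\caption{Avalanche classes and the roughness exponent $H$ of the gain. Every row satisfies $\tau_d+\gamma=3$ and $\tau_s\gamma=2$.}
\label{tab}
\end{table}

Table~\ref{tab} collects the classes. The relations $\tau_d+\gamma=3$ and $\tau_s\gamma=2$ imply the crackling relation $\gamma=(\tau_d-1)/(\tau_s-1)$, but leave only one exponent free. The DP triple violates both, so no gain obeying (R1)--(R3) at all large scales can belong to that class. The KPZ triple is close to the values $(1.52\pm0.09,\ 1.7\pm0.1,\ 1.28\pm0.03)$ measured in rat cortex~\cite{fontenele,carvalho}. I record this only as a numerical observation: those experiments count spikes, and subsampled DP models also reproduce them~\cite{carvalho}.

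The results have definite limits. They concern threshold crossings pooled over thresholds. I have not treated the reset protocol of Ref.~\cite{source}, which need not give the same exponents for a signal with memory. At finite width, sizes are areas under the logarithmic gain. Other local kernels, and ReLU at fixed width and unbounded duration, are not covered.

In this Letter, I proved that the avalanche exponents of random DNNs are not restricted to the RW and DP values. Causal, exponentially decaying connections give a KPZ class. It is exact at every width for norm-preserving activations, and it is shared by all scale-invariant activations over a widening range of durations. At infinite width, skip connections yield any prescribed $\gamma$ between $1$ and $3/2$, with $\tau_s$ and $\tau_d$ fixed by Eq.~\eqref{eq:line}.

\end{document}
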